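# Provable Necessity and Optimality of Curriculum Post-Training on Reasoning Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Curricula are known to speed up reinforcement learning on some reasoning tasks. We determine when one is needed, and how much it can save, for reasoning trees whose children are interchangeable. To any task and any set of stages we attach a number $B$, the *barrier*, which determines the statistical query complexity of post-training. Plain REINFORCE on an unordered mixture of the stages, followed by a test-time vote, needs $B^2$ verifier calls up to polynomial factors. Hence no schedule or statistical learner improves on it by more than a polynomial.

We then compute the barrier for every ergodic finite-state reasoning step. If the step has rank $r$, reward $1/r$ is reached without a curriculum. For $r\ge2$, any higher reward on a chain of length $k$ has barrier $e^{\kappa k/L}k^{\pm O(1)}$ under the best $L$-stage depth-increasing curriculum, with an explicit $\kappa>0$. So a curriculum is needed exactly when the step is not synchronizing, and $L$ stages take exactly the $L$-th root of the barrier. Hint-decreasing curricula follow a different law and can be exponentially worse.

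## 1 Introduction

Reasoning models are post-trained against verifiers that check only the final answer. Two common ways to make this feedback useful are to start with short chains of thought (depth-increasing curricula) and to supply a prefix that is gradually withdrawn (hint-decreasing curricula).

Bu et al. (2025) model this as a search for a secret path in a tree of depth $k$ with $d$ children per node. They show that a fully refined curriculum of either kind has polynomial cost, and they analyze an exponentially costly direct update. Their general result is conditional: it assumes that each of $L$ stages costs the $L$-th root of direct training. Later work proves convergence under an advantage assumption (Barzilai et al., 2026), and finds optimal gradient-flow schedules for fixed families of all-or-nothing tasks (Chen et al., 2026). These results leave the following question open.

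> *Which reasoning tasks need a curriculum, and what is the most that a given set of stages can achieve, over all schedules and training algorithms?*

Our starting point is that the reward of one path, when another is the truth, is an inner product of their answer functions. The reward landscape is therefore the same kernel that controls statistical query lower bounds. When children are interchangeable, this has two consequences. Accidentally correct answers never push the expected gradient toward a wrong child. And wherever the gradient is small, every other statistic is uninformative too.

**Contributions.**

- We characterize the cost of every task and curriculum with interchangeable children, and show that REINFORCE on the uniform mixture is polynomially optimal (Thm. 1). The bounds have absolute constants and hold at every depth.
- We classify all ergodic finite-state reasoning steps, with exact exponents (Thm. 2). This proves an $L$-th-root law of the kind assumed by Bu et al., shows that no placement of depths beats it, and separates the two curricula.
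- We show that the easy–hard boundary is the same when all steps select from one shared prompt (Cor. 2).

App. A discusses further related work, and Apps. B–D contain the proofs.

## 2 Theoretical Framework for Optimal Post-Training on Reasoning Trees

**Preliminaries and Notations.** A path $S\in[d]^k$, with $d\ge2$, picks one child at each of $k$ steps. The secret path $S^\star$ is uniformly random, and rewards are averaged over it. Vector norms are Euclidean, matrix norms are Frobenius, and logarithms are natural.

**Definition 1 (Curriculum).** A *stage* is a random prompt $x$ with a map $f(x,S)$ into a countable set of answers. Its verifier accepts $y$ if and only if $y=f(x,S^\star)$. A *curriculum* is a list of $L$ stages sharing one secret. The last stage is the *target*.

**Assumption 1 (Interchangeable Children).** Each stage is defined for any number of children, that is, for all $S\in\mathbb N^k$. The probability $\Pr_x[f(x,S)=f(x,S')]$ depends only on $I=\{\ell:S_\ell=S'_\ell\}$. We denote it by $R(I)$.

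The main example is the *clue model*. The prompt holds a context $c$ and a clue $x_{\ell,i}$ for each child $i$ of each step $\ell$. Given $c$, the clues are independent, with laws that do not depend on $i$. The answer is an arbitrary function of $(c,x_{1,S_1},\dots,x_{k,S_k})$. This covers the reasoning trees of Bu et al. with disjoint candidate sets, for any update maps. It also covers truncated chains, hints and easier prompt distributions.

**Policy.** Step $\ell$ attends to a child drawn from $\operatorname{softmax}(\theta_\ell)$, independently across steps. The computation $f$ is frozen, and the base model is $\theta=0$. Define $w_U$ by $R(I)=\sum_{U\subseteq I}w_U$. If step $\ell$ is correct with probability $p_\ell$, the expected reward is

$$J(p)=\sum_{U\subseteq[k]}w_U\prod_{\ell\in U}p_\ell .$$

**Lemma 1 (No Cancellation).** Under Assumption 1, all $w_U\ge0$ and $\sum_Uw_U=1$.

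**Definition 2 (Signal, Closure and Barrier).** For a set $K$ of learned steps, let $p^K$ equal $1$ on $K$ and $1/d$ elsewhere. The *signal* of $\ell\notin K$ in a stage is $\partial_\ell J(p^K)$. The *closure* $K_\gamma$ is obtained from $\varnothing$ by repeatedly adding a step whose signal is at least $\gamma$ in some stage. Put

$$\bar F_K(x,y)=\Pr_{S\in[d]^k}[f(x,S)=y\mid S_K=S^\star_K].$$

The best reward achievable from $S^\star_K$ alone is $\operatorname{Opt}(K)=\mathbb E\max_y\bar F_K(x,y)$, computed in the target stage. The *barrier* for reward $\rho$ is

$$B(\rho)=\inf\{1/\gamma:\ \gamma>0,\ \operatorname{Opt}(K_\gamma)\ge\rho\}.$$

By Lemma 1, signals lie in $[0,1]$ and increase with $K$. So $K_\gamma$ is the smallest set outside which all signals are below $\gamma$. By convexity, $\operatorname{Opt}$ also increases with $K$.

**Learners.** Let $F_S(x,y)=\mathbf 1[f(x,S)=y]$ and $\langle\varphi,\psi\rangle=\mathbb E_x\sum_y\varphi(x,y)\psi(x,y)$. A learner knows the stages but not $S^\star$, and may output any answering rule.

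- A *statistical learner* adaptively picks a stage and a function $\varphi$ with $\|\varphi\|\le1$. It receives $\langle\varphi,F_{S^\star}\rangle$ with adversarial error at most $\tau$. With $q$ queries, its *cost* is $q/\tau^2$.
- A *probe* is any randomized procedure that reads a fresh prompt, calls the verifier at most $G$ times and returns a number in $[0,1]$. A *one-bit learner* adaptively runs probes with values in $\{0,1\}$ and sees only their outputs.

The mean of a probe is a known constant plus $\sqrt G$ times a statistical query (App. C.2). Statistical learners thus include methods driven by approximate expectations of bounded policy gradients, with any architecture, group baseline or schedule.

**Mixed REINFORCE.** In each round, draw a stage uniformly, then draw a prompt and a path $S$, and observe the verifier bit $Y$. Update

$$\theta_{\ell,i}\leftarrow\theta_{\ell,i}+\eta\,Y\big(\mathbf 1[S_\ell=i]-\operatorname{softmax}(\theta_\ell)_i\big).$$

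After training, commit to every child of probability at least $2/3$. On a test prompt, draw $\lceil16/\varepsilon^2\rceil$ paths that are uniform on the uncommitted steps, and return their most frequent answer. This vote uses no verifier.

**Theorem 1 (The Barrier Determines the Cost of Post-Training).** Under Assumption 1, the following hold for all $\gamma>0$ and $\varepsilon\in(0,1)$.

1. Every statistical learner of cost $T$ has reward at most $\operatorname{Opt}(K_\gamma)+T\gamma/d$. Every one-bit learner with $n$ probes has reward at most $\operatorname{Opt}(K_\gamma)+n\sqrt{G\gamma/d}$.
2. Some statistical learner of cost $9kd/\gamma$ has reward $\operatorname{Opt}(K_\gamma)$.
3. With a suitable constant step size, mixed REINFORCE has reward at least $\operatorname{Opt}(K_\gamma)-\varepsilon$ after
$$N=O\big(L^2k^4(d+k)^2\,\gamma^{-2}\log(kd/\varepsilon)\big)$$
verifier calls.

**Remark.** The least statistical cost of reward $\rho$ lies between $\varepsilon d\,B(\rho-\varepsilon)$ and $9kd\,B(\rho)$. Taking $\gamma=\varepsilon d/T$ shows that mixed REINFORCE comes within $2\varepsilon$ of every cost-$T$ learner using $T^2\operatorname{poly}(k,L,1/\varepsilon,\log d)$ calls. Exponential gains therefore come from the choice of stages, and never from their order. Some restriction on learners is unavoidable, since Gaussian elimination learns parity from stored examples.

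*Proof Sketch.* The largest signal outside $K$, divided by $d$, is the top eigenvalue of the covariance of $F_S$ given $S_K$. This gives items 1 and 2. For item 3, Lemma 1 makes the drift of the logits monotone, so training passes through the closure one step at a time.

**Corollary 1.** In the clue model:

1. A monotone Boolean function of uniform bit clues needs no curriculum: $B(1-\varepsilon)\le k^2/\varepsilon^2$.
2. For any task, add one stage that picks a random step and gives all children of each other step a common clue. Then $B(1-\varepsilon)\le k^2/\varepsilon$.

Item 2 requires control over the distractors. We next study the two standard curricula, which do not have this control.

### 2.1 Finite-State Reasoning Trees

Let the clues be independent letters with a full-support law $\mu$ on a finite alphabet. The chain of thought is $z_\ell=\Phi(z_{\ell-1},x_{\ell,S_\ell})$ on a finite state set $Q$, and the answer is $z_k$.

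Let $A$ be the $0/1$ transition matrix of a random letter, acting on row vectors. Put $P=\mathbb EA$ and $M=A-P$. We assume that $\Phi$ is *ergodic*, meaning that $P$ is irreducible and aperiodic. The prompt contains $z_0$, drawn from the stationary law $\pi$.

The *rank* $r$ is the smallest size of the image of $Q$ under a word. The step is *synchronizing* if $r=1$, that is, if some word erases the state.

For $n_1\le\dots\le n_L=k$, the two curricula are as follows.

- **Depth-increasing.** Stage $j$ verifies $z_{n_j}$.
- **Hint-decreasing.** Stage $j$ shows the correct state $z_{k-n_j}$ and the clues of the last $n_j$ steps, and verifies $z_k$.

Let $B_L^{\rm depth}$ and $B_L^{\rm hint}$ be the barriers under the best choice of the $n_j$. The case $L=1$ is direct training.

**Rates.** Let $\bar A$ be the average of $d$ independent copies of $A$. It is the transition matrix of an unlearned step. Write $X^{[m]}$ for a product of $m$ independent copies of $X$. For a subspace or subquotient $V$ invariant under all letters, set

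$$\operatorname{gr}_X(V)=\lim_m\big(\mathbb E\|X^{[m]}|_V\|^2\big)^{1/m}.$$

Let $W=\{v\in\mathbb R^Q:\sum_qv_q=0\}$. We use three kinds of rate, whose existence is shown in Apps. B and D.

- **Information from the end of the chain.** Put $s_m=\mathbb E\|\pi MA^{[m]}\|^2$ and $e^{-a}=\lim s_m^{1/m}$, where $0<a\le\infty$.
- **Decay through learned steps.** The sublevel sets of $\chi(v)=\lim(\mathbb E\|vA^{[m]}\|^2)^{1/m}$ form a chain of invariant subspaces $V_0\subsetneq\dots\subsetneq V_\nu=W$. Here $V_0=\{\chi=0\}$, and $\chi=e^{-c_i}$ on $V_i\setminus V_{i-1}$.
- **Decay through unlearned steps.** Put $e^{-b_i}=\operatorname{gr}_{\bar A}(V_i/V_{i-1})$.

For $r\ge2$, define

$$\Delta(t)=\max_{1\le i\le\nu}\frac{1-c_it}{b_i},\qquad h_0=\frac1a,\qquad h_{j+1}=h_j+\Delta(h_j),\qquad\kappa=\frac1{h_1}.$$

**Theorem 2 (Classification and the $L$-th-Root Law).** Let $\Phi$ be ergodic with rank $r$.

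1. With the target stage alone, $B(1/r-\varepsilon)\le C\varepsilon^{-1}\log^C(2/\varepsilon)$ for all $k$, $d$ and $\varepsilon\in(0,1)$. The constant $C$ depends only on $\Phi$ and $\mu$.
2. Let $r\ge2$, and fix $d$ and $\rho\in(1/r,1]$. Then $0<\kappa<\infty$. For large $k$, uniformly in $1\le L\le k$,
$$\log B_L^{\rm depth}(\rho)=\frac{\kappa k}{L}\pm O(\log k),\qquad\log B_L^{\rm hint}(\rho)=\frac{k}{h_L}\pm O(\log k).$$
Moreover, $h_L\le L/\kappa-(L-1)/a$.
3. Let $r\ge2$ and $d\to\infty$. If $a=\infty$ and $P$ is nilpotent on $W$, then $\kappa=\alpha\log d+O(1)$ for a rational $\alpha\in(0,1]$. Otherwise $\kappa=O(1)$.

**Remark.** Synchronizing steps need no curriculum, although the base model samples the secret path with probability $d^{-k}$. For all other steps, efficient direct training stops at reward $1/r$. At fixed $d$, polynomial cost beyond this level requires $\Theta(k/\log k)$ depth stages. Hints never give a smaller exponent than depths, and give a strictly larger one when $a<\infty$ and $L\ge2$.

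*Proof Sketch.* The closure grows backward from the answer. Suppose $g$ unlearned steps precede $m$ learned ones. A signal either starts at the boundary and has size about $e^{-am}$, or crosses both regions and has size about $\max_ie^{-b_ig-c_im}$. At threshold $e^{-\beta}$, the first route learns the last $\beta h_0$ steps. Each known starting state then permits one jump, from $\beta h_j$ to $\beta h_{j+1}$. A depth stage also provides a new answer, which restarts this process.

**Corollary 2 (Shared Positions).** Suppose instead that the prompt has $z_0$ and $D\ge2k$ independent letters, and that the secret is any sequence of $k$ distinct positions. Only the target verifier is available.

- If $r=1$, a statistical learner reaches reward $1-\varepsilon$ with cost and running time $\operatorname{poly}(D,1/\varepsilon)$.
- If $r\ge2$, reaching a fixed reward above $1/r$ on every secret costs $e^{\Omega(k)}$.

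## 3 Concrete Examples

The following barriers are for high accuracy, up to factors polynomial in $k$. The base model has the same coverage of the secret path in every row.

| Reasoning step | $r$ | Direct | $L$ depth stages |
|---|---|---|---|
| Parity with an extra reset letter | 1 | $O(1)$ | $O(1)$ |
| Sum of uniform bits modulo 3 | 3 | $\big(\tfrac{4d}{d+3}\big)^k$ | $\big(\tfrac{4d}{d+3}\big)^{k/L}$ |
| Parity of uniform bits | 2 | $d^k$ | $d^{k/L}$ |

In the last two rows the letters are permutations, so $a=\infty$, $\nu=1$ and $c_1=0$. A nontrivial eigenvalue of $\bar A$ has mean square $\frac14+\frac3{4d}$ and $\frac1d$, respectively. The two curricula have the same exponent in these cases.

To separate them, run parity alongside an independent one-bit register. At each step the register is kept with probability $1/2$, and is otherwise overwritten by a uniform bit. Then $a=c_1=\log2$, $c_2=0$ and $b_2=\log d$, so

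$$h_L=\frac1{\log2}+\frac L{\log d}.$$

For $d=1024$, the direct barrier is $2^{10k/11}$. The best ten hint stages reduce it to $2^{k/2}$, while ten depth stages reduce it to $2^{k/11}$.

## 4 Conclusion, Limitation, and Future Work

With interchangeable children, one quantity decides what a curriculum can do, and REINFORCE attains it up to a square and polynomial factors. For ergodic finite-state reasoning, a curriculum is needed precisely when no word can erase the state.

The results have four main limits.

- Assumption 1 excludes overlapping candidate sets. For these we prove only Cor. 2, whose upper bound does not use REINFORCE.
- The policy has separate logits for each depth, whereas Bu et al. condition on the previously selected position.
- The hint stages supply a starting state, not a trace to imitate.
- The exact exponents concern statistical cost. The cost of REINFORCE is determined only up to a polynomial.

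Extending Thm. 1 to overlapping candidates and to state-dependent paths remains open.

## References

- Abbe, Boix-Adserà, Misiakiewicz (2023). SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. arXiv:2302.11055.
- Allchin (2026). When does reward teach state? arXiv:2607.11953.
- Barzilai, Wolf, Basri (2026). When is compositional reasoning learnable from verifiable rewards? arXiv:2602.07992.
- Blum, Furst, Jackson, Kearns, Mansour, Rudich (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC.
- Bu, Huang, Han, Nitanda, Wong, Zhang, Suzuki (2025). Provable sample efficiency of curriculum post-training for transformer reasoning. arXiv:2511.07372.
- Chen, Yu, Li, Wang, Tian, Xie, Yuan, Meng (2026). The matched-outcome paradox. arXiv:2612.28033.
- Cornacchia, Mossel (2023). A mathematical model for curriculum learning for parities. ICML.
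- Feldman, Grigorescu, Reyzin, Vempala, Xiao (2017). Statistical algorithms and a lower bound for detecting planted cliques. JACM.
- Friedman (1990). On the road coloring problem. Proc. AMS.
- Furstenberg, Kifer (1983). Random matrix products and measures on projective spaces. Israel J. Math.
- Huang, Wen, Chi, Wei, Singh, Liang, Chen (2026). On the emergence of implicit curriculum in RLVR learning dynamics. arXiv:2602.14872.
- Joshi, Misiakiewicz, Srebro (2024). On the complexity of learning sparse functions with statistical and gradient queries. arXiv:2407.05622.
- Kearns (1998). Efficient noise-tolerant learning from statistical queries. JACM.
- O'Donnell (2014). *Analysis of Boolean Functions.*
- Rajaraman, Huang, Dudík, Schapire, Foster, Krishnamurthy (2026). Learning to reason with curriculum I and II. arXiv:2603.18325, 2606.27721.
- Wang et al. (2023). Self-consistency improves chain of thought reasoning in language models. ICLR.
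- Williams (1992). Simple statistical gradient-following algorithms for connectionist reinforcement learning. Machine Learning.

## A Additional Related Work

**Curricula in post-training.** The closest work is Chen et al. (2026). They use the same per-step softmax policy and multilinear reward expansion, and observe that nonnegative coefficients make gradient flow monotone. Their peeling order is a counterpart of our closure. Their lower bound ranges over gradient-flow schedules on a fixed family of equality tasks, and their treatment of general verifiers assumes no cancellation. We derive nonnegativity, analyze sampled updates at growing depth, and compare against all statistical learners.

Barzilai et al. (2026) prove convergence when every correct step has a uniform advantage from the outset. Here the advantages may appear one after another. Huang et al. (2026) analyze the curriculum that emerges from mixed difficulties in group composition. Rajaraman et al. (2026) reduce supervision and coverage requirements through self-generated curricula. Allchin (2026) reports empirically that permutation automata are hard to learn from reward, in a different model.

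**Statistical queries and leaps.** Leap complexity (Abbe et al., 2023; Joshi et al., 2024) gives the exponent of $d$ for a fixed sparse function, with constants that depend on the function. The barrier is a weighted analogue that is uniform in the depth. Those constants carry the entire exponential cost in the modulo-3 example. Our query model follows Kearns (1998), with an $L^2$ normalization similar to that of Joshi et al. The reference-run argument follows Blum et al. (1994), and one-bit learners appear in Feldman et al. (2017).

**Borrowed tools.** In the clue model, $J$ is a noise-stability polynomial, and Lemma 1 follows from the Efron–Stein decomposition (O'Donnell, 2014). The same book covers the influence facts behind Cor. 1(1). Cor. 1(2) is akin to the biased-input curricula of Cornacchia and Mossel (2023). The update is from Williams (1992), and the vote is a form of self-consistency (Wang et al., 2023). Lemma 4 is Friedman's (1990) argument. The chain $(V_i)$ is a second-moment version of the filtration of Furstenberg and Kifer (1983).

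## B Auxiliary Lemmas

From here on, $\lesssim$, $\gtrsim$ and $\approx$ hide constants and fixed polynomial factors in the lengths involved. In App. D these may depend on $\Phi,\mu,d,\rho$.

**Lemma 2 (Recurrences).** Let $y_m\ge0$ satisfy a linear recurrence and $y_{m+1}\le Cy_m$. Put $\lambda=\limsup y_m^{1/m}$.

- If $\lambda=0$, then $y_m=0$ once $m$ reaches the order of the recurrence. Otherwise $y_m\approx\lambda^m$.
- Consider a compact family of such sequences with a common recurrence and $C$, all with growth at least $\lambda>0$. Then $y_m\gtrsim\lambda^m$ uniformly.

*Proof.* The solutions form a finite-dimensional space, normed by the largest initial term in absolute value. Let $T$ be the shift, and let $\Pi$ be its spectral projection onto eigenvalues of modulus at least $\lambda>0$. Growth at least $\lambda$ forces $\Pi y\ne0$. On the range of $\Pi$, the Jordan form gives $\|T^{-m}\|\lesssim\lambda^{-m}$. Using $y_{m+1}\le Cy_m$,

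$$y_m\gtrsim\|T^my\|\gtrsim\lambda^m\|\Pi y\|.$$

On a compact family, $\|\Pi y\|$ is bounded below. The same inequality shows that a sequence has no component at eigenvalues larger in modulus than its growth. The Jordan form then gives the upper bounds. ∎

**Lemma 3 (Growth).** Let $X$ be a bounded random matrix preserving $V'\subseteq V$. Then $\operatorname{gr}_X(V)$ exists and equals $\max\{\operatorname{gr}_X(V'),\operatorname{gr}_X(V/V')\}$. It is the spectral radius of $\mathbb E[X\otimes X]$ on $V\otimes V$.

*Proof.* The quantity $\mathbb E\|X^{[m]}\|^2$ is a sum of entries of $(\mathbb E[X\otimes X])^m$, and it bounds all entries. It satisfies the Cayley–Hamilton recurrence, so Lemma 2 gives existence and the last claim.

In block triangular form, the off-diagonal block of $X^{[m]}$ is a sum of $m$ terms. Each term is a product of diagonal blocks of one type, then a bounded matrix, then an independent product of blocks of the other type. This gives the maximum formula. ∎

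**Lemma 4 (Minimal Words).** If a word $\omega$ has image size $r$, then $\pi A_\omega$ is uniform on that image. The same distribution results if any word is placed before $\omega$.

*Proof.* Call the preimage of a state under a word a *fibre*. Let $Z$ be a fibre of largest $\pi$-mass, belonging to a word $\omega''$. By stationarity, $\pi(Z)$ is the average mass of its preimages under single letters. These are fibres, so they all have the largest mass. By induction, so does the preimage of $Z$ under any word.

Let $q$ be in the image of $\omega$, and choose a word $\omega'$ taking $q$ into $Z$. By minimality, $\omega'\omega''$ is injective on the image of $\omega$. So the preimage of $Z$ under $\omega\omega'$ is exactly $\omega^{-1}(q)$. All $r$ nonempty fibres of $\omega$ therefore have equal mass. Placing a word before $\omega$ leaves the image unchanged, again by minimality. ∎

## C Proofs for General Reasoning Trees

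### C.1 Proof of Lemma 1

We have $\sum_Uw_U=R([k])=1$ and

$$\langle F_S,F_{S'}\rangle=\sum_Vw_V\mathbf 1[S_V=S'_V].\tag{1}$$

Fix $U$, and let $u$ be the uniform distribution on $\{2,\dots,n+1\}$. Put $\alpha_\ell=\delta_1-u$ for $\ell\in U$, and $\alpha_\ell=u$ otherwise. By (1),

$$0\le\Big\|\sum_S\prod_\ell\alpha_\ell(S_\ell)F_S\Big\|^2=(1+1/n)^{|U|}\sum_{V\supseteq U}w_V\,n^{-|V\setminus U|}.$$

Letting $n\to\infty$ gives $w_U\ge0$. ∎

Equation (1) also gives $\|\bar F_K\|^2=J(p^K)$. The largest entry of a probability vector is at least its squared norm, so

$$\operatorname{Opt}(K)\ge J(p^K)\ge R(K).\tag{2}$$

### C.2 Proof of Theorem 1, Item 1

Put $K=K_\gamma$ and condition on $S^\star_K$.

**Step 1 (covariance).** Fix a stage. View the kernel (1) as an operator $\Gamma$ on functions of the coordinates outside $K$, under the uniform measure. The term indexed by $U$ is $w_Ud^{-|U\setminus K|}$ times conditional expectation on the coordinates in $U\setminus K$.

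Take an orthonormal product basis whose factors are constant or have mean zero. A basis function whose mean-zero factors form a set $V\ne\varnothing$ has eigenvalue

$$\sum_{U\supseteq V}w_Ud^{-|U\setminus K|}\le\frac{\partial_\ell J(p^K)}d\le\frac\gamma d\qquad(\ell\in V).$$

The function $\psi(S)=\langle\varphi,F_S-\bar F_K\rangle$ has mean zero, and

$$\mathbb E\psi^2=\big\langle\varphi,\mathbb E[\psi(S)F_S]\big\rangle\le\|\varphi\|\,\big(\mathbb E[\psi\,\Gamma\psi]\big)^{1/2}.$$

Therefore

$$\mathbb E_S\langle\varphi,F_S-\bar F_K\rangle^2\le\|\varphi\|^2\gamma/d.\tag{3}$$

**Step 2 (probes).** Fix a probe's coins and prompt, and follow the branch on which every call is rejected. It submits at most $G$ answers. The actual output can differ from this branch's output only if the true answer is one of them. So the mean output is a constant plus $\langle\varphi,F_{S^\star}\rangle$, with $\|\varphi\|^2\le G$. Averaging over the coins preserves this bound.

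**Step 3 (reference run).** Run the learner with $F_{S^\star}$ replaced by the corresponding stage's $\bar F_K$ in every query value or probe mean. This run is independent of the unknown coordinates of $S^\star$. Its output thus has average reward at most $\operatorname{Opt}(K)$.

For a statistical learner, let the oracle return the reference value whenever that is within tolerance. Apply (3) and Markov's inequality to each query of the reference run. The two runs differ with probability at most $q\gamma/(d\tau^2)$.

For a one-bit learner, couple the real and reference bits through common uniform variables. By (3), the runs differ with probability at most $n\sqrt{G\gamma/d}$. ∎

### C.3 Proof of Theorem 1, Item 2

Follow the order in which the closure is built. Suppose $S^\star_K$ is known and step $\ell$ has signal $\sigma\ge\gamma$ in some stage. Let $\bar F_{K,i}$ be the average of $F_S$ given $S_K=S_K^\star$ and $S_\ell=i$. Put $\varphi_i=(\bar F_{K,i}-\bar F_K)/\sqrt\sigma$. By (1),

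$$\|\varphi_i\|^2=1-1/d,\qquad\langle\varphi_i,F_{S^\star}\rangle=\sqrt\sigma\,\big(\mathbf 1[i=S^\star_\ell]-1/d\big).$$

So $d$ queries of tolerance $\sqrt\gamma/3$ identify $S^\star_\ell$. After at most $kd$ queries, output $\arg\max_y\bar F_{K_\gamma}(x,y)$. ∎

### C.4 Proof of Theorem 1, Item 3

If $\gamma>1$, the closure is empty and the vote needs no training. Otherwise set

$$H=\frac{300\,kL(d+k)}\gamma,\qquad N=\big\lceil32k^2H^2\log(4kd/\varepsilon)\big\rceil,\qquad\eta=\frac HN\le1.$$

**Step 1 (drift and noise).** Let $\bar J$ be the average of the stage polynomials. The conditional mean of the increment of $\theta_{\ell,i}$ is

$$\eta\,p_\ell\big(\mathbf 1[i=S^\star_\ell]-\operatorname{softmax}(\theta_\ell)_i\big)\,\partial_\ell\bar J(p).$$

By Lemma 1, this is nonnegative for the correct child and nonpositive for the others.

Write $\theta=\tilde\theta+\xi$, where $\tilde\theta$ is the sum of these conditional means. The correct-child probabilities $\tilde p_\ell$ under $\tilde\theta$ start at $1/d$ and never decrease. Each coordinate of $\xi$ is a martingale with increments bounded by $\eta$.

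Let $\mathcal G$ be the event that $\|\xi\|_\infty\le1/(4k)$ throughout. The maximal Azuma inequality gives

$$\Pr[\mathcal G^c]\le2kd\,e^{-N/(32k^2H^2)}\le\varepsilon/2.$$

On $\mathcal G$, corresponding probabilities under $\theta$ and $\tilde\theta$ agree within a factor $e^{1/(2k)}$. Since $\bar J$ has nonnegative coefficients,

$$p_\ell(1-p_\ell)\,\partial_\ell\bar J(p)\ge e^{-3/2}\,\tilde p_\ell(1-\tilde p_\ell)\,\partial_\ell\bar J(\tilde p).$$

**Step 2 (one step of the closure).** Work on $\mathcal G$. Suppose $\tilde p_j\ge1-1/(16k)$ for all $j\in K$, and that $\ell$ has signal at least $\gamma$ at $K$. From then on, $\partial_\ell\bar J(\tilde p)\ge15\gamma/(16L)$. In each round the log-odds $u=\log\frac{\tilde p_\ell}{1-\tilde p_\ell}$ therefore rise by at least

$$\delta=\frac{\eta\gamma\,\tilde p_\ell(1-\tilde p_\ell)}{5L}\le\frac1{20}.$$

Let $\Lambda(u)=2\sinh u+2u$. Then $\Lambda'(u)=1/(\tilde p_\ell(1-\tilde p_\ell))$, and $\Lambda'(u+t)\ge e^{-t}\Lambda'(u)$ for $t\ge0$. So $\Lambda(u)$ rises by at least $\eta\gamma/(6L)$ per round.

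Initially $\Lambda(u)\ge-3d$. Once $\Lambda(u)\ge48k$, we have $u\ge\log(16k)$ and $\tilde p_\ell\ge1-1/(16k)$. This takes at most $1+(18d+288k)L/(\eta\gamma)\le N/k$ rounds. By induction, every step of $K_\gamma$ reaches this level within $N$ rounds.

**Step 3 (commitment).** On $\mathcal G$, each $\ell\in K_\gamma$ ends with $1-p_\ell\le e^{1/2}/16<1/3$. A wrong logit exceeds the correct one by at most $1/2$, so every wrong child has probability at most $e^{1/2}/(1+e^{1/2})<2/3$. The committed set $K'$ thus contains $K_\gamma$, and all commitments are correct.

**Step 4 (vote).** The update treats children symmetrically, and the law of $Y$ depends only on which steps are correct. So the pair $(\mathbf 1_{\mathcal G},K')$ is independent of $S^\star$. Given $\mathcal G$, $K'$ and $S^\star_{K'}$, the remaining coordinates of $S^\star$ are uniform and independent of the vote. The returned answer $\hat y$ therefore has expected reward $\mathbb E\bar F_{K'}(x,\hat y)$.

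The empirical answer distribution has expected Euclidean distance at most $\varepsilon/4$ from $\bar F_{K'}(x,\cdot)$. So the reward on $\mathcal G$ is at least $\operatorname{Opt}(K')-\varepsilon/2$. Together with $\Pr[\mathcal G^c]\le\varepsilon/2$, this proves the claim. ∎

### C.5 Proof of Corollary 1

Put $I_\ell=\sum_{U\ni\ell}w_U$ for the target. This is the probability that resampling the $\ell$-th correct clue changes the answer. By (2), $\operatorname{Opt}(K)\ge1-\sum_{\ell\notin K}I_\ell$.

For a monotone function, step $\ell$ is pivotal with probability $2I_\ell$. Its signal is at least

$$R(K\cup\{\ell\})-R(K)=\tfrac12\,\mathbb E\big[\Pr(\ell\text{ pivotal}\mid\text{correct clues in }K)^2\big]\ge2I_\ell^2.$$

In the added stage of item 2, the reward polynomial is $1-\frac1k\sum_\ell(1-p_\ell)I_\ell$, so the signal is $I_\ell/k$.

In either case, at the stated threshold, every step outside the closure has $I_\ell\le\varepsilon/k$. ∎

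## D Proofs for Finite-State Reasoning Trees

### D.1 Signals as Matrix Products

Let $e_z$ be the point mass at state $z$. We have $\bar F_K(x,\cdot)=e_{z_0}X_1\cdots X_k$, where the factors are independent, of type $A$ on $K$ and of type $\bar A$ elsewhere. Also,

$$\mathbb E[A\otimes A]=P\otimes P+\mathbb E[M\otimes M],\qquad\mathbb E[\bar A\otimes\bar A]=P\otimes P+\tfrac1d\mathbb E[M\otimes M].\tag{4}$$

The number $R(I)$ is the mean square of the same product with $A$ on $I$ and $P$ elsewhere. By (4), the signal of step $\ell$ is the mean square of $e_{z_0}X_1\cdots X_k$ with $X_\ell$ replaced by $M$.

Equation (4) gives two comparison rules for mean squares of independent products, valid on every invariant subquotient.

- Replacing $A$ by $\bar A$ or $M$, or replacing $\bar A$ by $P$, cannot increase the mean square.
- Replacing $\bar A$ by $A$ or $M$ multiplies it by at most $d$.

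The matrix $\bar A$ has the same second moments as the matrix that equals $A$ with probability $1/d$ and $P$ otherwise. Stochastic matrices do not expand the $\ell_1$ norm, and a fixed power of $P$ halves it on $W$. Hence

$$\operatorname{gr}_{\bar A}(W)<1.\tag{5}$$

### D.2 The Plateau at $1/r$

A random word of length $m$ contains a fixed minimal word, and so has image size $r$, except with probability $Ce^{-cm}$. For such a word, Lemma 4 gives $\pi MA^{[m]}=0$ and $\|\pi A^{[m]}\|^2=1/r$. Lemma 2 applies to $s_m$, so $a$ exists and is positive.

Expanding the first factor gives $\mathbb E\|\pi A^{[m+1]}\|^2=\mathbb E\|\pi A^{[m]}\|^2+s_m$. Therefore

$$\mathbb E\|\pi A^{[m]}\|^2=\frac1r-\sum_{i\ge m}s_i.\tag{6}$$

**Proof of Theorem 2, item 1.** If the last $i$ steps are learned, the preceding step has signal at least $s_i$, by Jensen's inequality. Let $m$ be the first index with $s_m<\gamma$, where $\gamma\le1$. Then $K_\gamma$ contains the last $\min(m,k)$ steps.

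If $m\ge k$, the reward is $1$. Otherwise (2) and (6) give $\operatorname{Opt}(K_\gamma)\ge1/r-\sum_{i\ge m}s_i$.

If $a<\infty$, Lemma 2 gives $m\le C\log(2/\gamma)$ and bounds this tail by $C(1+m)^Cs_m$. If $a=\infty$, only boundedly many terms are nonzero, and $s_{i+1}\le Cs_i$ bounds the tail by a constant times $s_m$. In both cases the tail is at most $C\gamma\log^C(2/\gamma)$, with $C$ independent of $k$ and $d$. ∎

**Lemma 5.** If $K$ omits $g$ consecutive steps that are followed by at least $m$ steps, then $\operatorname{Opt}(K)\le1/r+Ce^{-c\min(g,m)}$.

*Proof.* Enlarge $K$ to contain all other steps. For some $m'\ge m$ and a state $z$ independent of the matrices,

$$\bar F_K(x,\cdot)=\pi\bar A^{[g]}A^{[m']}+(e_z-\pi)\bar A^{[g]}A^{[m']}.$$

The matrix $\bar A^{[g]}$ is a convex combination of words. By Lemma 4, the first term is uniform on $r$ states, except with probability $Ce^{-cm}$. The second term has expected norm at most $Ce^{-cg}$, by (5). ∎

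### D.3 The Size of a Signal

Assume $r\ge2$. Lemma 2 shows that $\chi(v)$ exists, and $\chi\le1$. Its sublevel sets are subspaces. They are invariant because each letter has positive probability. This gives the chain $(V_i)$, with $c_1>\dots>c_\nu$.

Two states in the image of a minimal word never merge, so $c_\nu=0$. Lemma 3 gives $\operatorname{gr}_A(V_i/V_{i-1})=e^{-c_i}$. The comparison rules and (5) now give

$$b_i>0,\qquad c_i\le b_i\le c_i+\log d.\tag{7}$$

In particular, $\Delta\ge1/b_\nu>0$ and $0<\kappa<\infty$. Define

$$\mathcal E(g,m)=\min\Big\{am,\ \min_i(b_ig+c_im)\Big\},$$

omitting the term $am$ when $a=\infty$.

**Lemma 6.** Consider a known state with law $\pi$, followed by $g\ge1$ unlearned steps, then $m\ge0$ learned steps, and then the verifier.

1. The last unlearned step has signal $\gtrsim e^{-\mathcal E(g,m)}$.
2. There is a constant $m_0$ such that, for $m\ge m_0$, every unlearned step has signal $\lesssim e^{-\mathcal E(g,m)}$.

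*Proof.* **Step 1 (learned steps).** We claim that, uniformly in $v\in W$,

$$\mathbb E\|vA^{[m]}\|^2\approx\sum_{i=1}^\nu e^{-c_im}\|v\|^2_{W/V_{i-1}}.\tag{8}$$

The lower bound is claimed for all $m$, and the upper bound for $m\ge m_0$.

For the upper bound, expand $v$ in an orthonormal basis adapted to the chain and apply Lemma 2 to each basis vector. Vectors in $V_0$ contribute nothing for $m\ge m_0$.

For the lower bound, take $v\notin V_{i-1}$, and let $V$ be the invariant subspace generated by $v$ and $V_{i-1}$. We have $\operatorname{gr}_A(V)\ge e^{-c_i}>\operatorname{gr}_A(V_{i-1})$. Lemma 3 gives $\operatorname{gr}_A(V/V_{i-1})\ge e^{-c_i}$. The image of $v$ generates this quotient, so it has the same growth there. Now apply the uniform part of Lemma 2 to the unit sphere of $W/V_{i-1}$.

**Step 2 (unlearned steps).** On $W'=W/V_{i-1}$, we claim that

$$u_j:=\mathbb E\|\bar A^{[j]}M|_{W'}\|^2\approx\operatorname{gr}_{\bar A}(W')^j=\max_{i'\ge i}e^{-b_{i'}j}.\tag{9}$$

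The last equality is Lemma 3. The sequence $u_j$ satisfies Lemma 2, as one sees by removing the first factor. Its growth is at most $\operatorname{gr}_{\bar A}(W')$, so it remains to prove the reverse inequality.

Expand (4) according to the last occurrence of $M$. On $W'$,

$$\mathbb E\|\bar A^{[j]}\|^2=\|P^j\|^2+\frac1d\sum_{t<j}\mathbb E\|\bar A^{[t]}MP^{j-1-t}\|^2.$$

Thus $\operatorname{gr}_{\bar A}(W')$ is at most the larger of the growth of $u_j$ and $|\lambda|^2$, where $\lambda$ is an eigenvalue of $P$ on $W'$ of largest modulus.

Suppose $\lambda\ne0$, with complex eigenvector $v$. Ergodicity gives $|\lambda|<1$. A letter's matrix has finitely many distinct powers, so its eigenvalues are zero or roots of unity. Hence $vA\ne\lambda v$, that is, $vM\ne0$. It follows that $u_j\ge\mathbb E\|P^jM|_{W'}\|^2\ge c|\lambda|^{2j}$. This proves (9).

**Step 3 (combination).** Since $\pi$ has full support, any random matrix $X$ independent of $z_0$ satisfies, up to constants,

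$$\mathbb E\|e_{z_0}X\|^2\approx\mathbb E\|\pi X\|^2+\mathbb E\|X|_W\|^2.$$

For item 1, take $X=\bar A^{[g-1]}MA^{[m]}$. The first term is at least $s_m$. The second is $\gtrsim\max_ie^{-b_ig-c_im}$, by (8) and (9).

For item 2, place $M$ at any unlearned step. Expand the first term according to the first occurrence of $M$. Using $\pi P=\pi$ and the comparison rules, it is at most $\sum_{t\ge m}s_t$. This sum is $\lesssim e^{-am}$ when $a<\infty$, and vanishes for $m\ge m_0$ when $a=\infty$. The second term is at most

$$d\,\mathbb E\|\bar A^{[g]}A^{[m]}|_W\|^2\lesssim\sum_ie^{-c_im}\max_{i'\ge i}e^{-b_{i'}g}\lesssim\max_{i'}e^{-b_{i'}g-c_{i'}m},$$

because $c_{i'}\le c_i$ for $i'\ge i$. ∎

### D.4 Proof of Theorem 2, Item 2

For $\beta>0$, the recursion defining $h_j$ gives two facts.

**(F1)** If $m\ge\beta h_j$ and $g+m\le\beta h_{j+1}+1$, then $\mathcal E(g,m)\le\beta+O(1)$.

To see this, take $i$ attaining $\Delta(h_j)$. The quantity $b_i(\beta h_{j+1}-m)+c_im$ equals $\beta$ at $m=\beta h_j$, and is nonincreasing in $m$ by (7).

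**(F2)** If $m\ge\beta h_j$ and $g\ge\beta\Delta(h_j)$, then $\mathcal E(g,m)\ge\beta$.

Indeed, $am\ge\beta$ when $a$ is finite, and $b_ig+c_im\ge\beta(1-c_ih_j)+\beta c_ih_j=\beta$ for every $i$.

**Step 1 (hints, upper bound).** Put $\beta=k/h_L$ and $n_j=\lceil\beta h_j\rceil$. Suppose the last $m<k$ steps are learned.

If $m<\beta h_0$, the target stage has $\mathcal E\le am\le\beta$. Otherwise $\beta h_j\le m<\beta h_{j+1}$ for some $j<L$, and (F1) applies to stage $j+1$ with $g=n_{j+1}-m\ge1$.

By Lemma 6, the preceding step has signal $\gtrsim e^{-\beta}$ in either case. So the closure is all of $[k]$ at a threshold $\gtrsim e^{-\beta}$. This proves $B_L^{\rm hint}\lesssim e^{k/h_L}$ for every $k\ge1$.

**Step 2 (hints, lower bound).** Choose an integer $m_*\ge\max(m_0,1)$ such that the bound in Lemma 5 is below $\rho$ whenever $g,m\ge m_*$. For $k>2m_*$, put $\beta=(k-2m_*)/h_L$. The $L$ disjoint intervals

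$$(m_*+\beta h_j,\ m_*+\beta h_{j+1}],\qquad0\le j<L,$$

lie below $k=n_L$. So one of them contains none of the $n_i$. For that $j$, let $K$ consist of the last $m=\lfloor m_*+\beta h_j\rfloor$ steps.

A stage with $n_i\le m$ gives no signal outside $K$. Every other stage has $g=n_i-m\ge\beta\Delta(h_j)$. By (F2) and Lemma 6, all signals outside $K$ are $\lesssim e^{-\beta}$. So $K_\gamma\subseteq K$ for every $\gamma$ above this bound.

Both $m$ and $k-m$ are at least $m_*$, so $\operatorname{Opt}(K)<\rho$. Since $h_L\ge h_1$, we obtain $B_L^{\rm hint}\gtrsim e^\beta\gtrsim e^{k/h_L}$.

**Step 3 (depths, upper bound).** Put $n_0=0$, and choose all gaps $n_j-n_{j-1}$ to be at most $\lceil k/L\rceil$. Once the first $n_{j-1}$ steps are learned, $z_{n_{j-1}}$ is a known state with law $\pi$, independent of later clues. The signals of stage $j$ are then those of direct training on the next gap. Applying Step 1 with $L=1$ to each gap in turn gives $B_L^{\rm depth}\lesssim e^{\kappa k/L}$.

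**Step 4 (depths, lower bound).** Some gap has length $n\ge k/L$.

If $n\le2m_*$, it suffices to show $B\ge1$. This holds because signals are at most $1$ and $\operatorname{Opt}(\varnothing)<\rho$ by Lemma 5.

Otherwise, apply Step 2 to this gap, with $L=1$ and $\beta=\kappa(n-2m_*)$. Let $K$ contain the resulting suffix of the gap and all steps outside the gap. Earlier stages give no signal outside $K$. Later stages append a stochastic matrix to the product, which multiplies its mean square by at most $|Q|$. All signals outside $K$ are therefore $\lesssim e^{-\kappa n}$, while $\operatorname{Opt}(K)<\rho$ by Lemma 5. Hence $B_L^{\rm depth}\gtrsim e^{\kappa k/L}$.

Finally, $\Delta$ is nonincreasing, so $h_L\le h_0+L\Delta(h_0)=L/\kappa-(L-1)/a$. ∎

### D.5 Proof of Theorem 2, Item 3

Put $b=\min_ib_i$. Since $\operatorname{gr}_{\bar A}(V_0)=0$, Lemma 3 gives $e^{-b}=\operatorname{gr}_{\bar A}(W)$. By (7), $h_1\ge\max(1/a,1/b)$. So $\kappa\le\min(a,b)$, and $\kappa=b$ when $a=\infty$.

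The rate $a$ does not depend on $d$. If $P$ has an eigenvalue $\lambda\ne0$ on $W$, then $b\le2\log(1/|\lambda|)$. This proves the bounded case.

In the remaining case, $e^{-\kappa}$ is the spectral radius of $P\otimes P+p\,\mathbb E[M\otimes M]$ on $W\otimes W$, at $p=1/d$. Write its characteristic polynomial as $t^n+\sum_{i\ge1}q_i(p)t^{n-i}$. Each $q_i$ is a polynomial, and $q_i(0)=0$ by nilpotence.

The largest root modulus is within constant factors of $\max_i|q_i(p)|^{1/i}$. It is at least $p$, by (7) with $i=\nu$. It is therefore $\Theta(p^\alpha)$, where $\alpha=\min_i\operatorname{ord}_0(q_i)/i$ is rational and lies in $(0,1]$. ∎

### D.6 Proof of Corollary 2

For $r\ge2$, restrict the $\ell$-th secret position to $\{2\ell-1,2\ell\}$. This is the clue model with $d=2$, so Thms. 1 and 2 apply.

For $r=1$, App. D.2 provides $\gamma=\varepsilon^{O(1)}$ and $m$ with $s_i\ge\gamma$ for $i<m$ and $\sum_{i\ge m}s_i\le\varepsilon/2$. For a set $I$ of prompt positions, define

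$$\widehat R(I)=\mathbb E\big\|\mathbb E[e_{z_k}\mid z_0,x_I]\big\|^2.$$

This equals $R$ evaluated at the set of steps whose positions lie in $I$. By Lemma 1, the gain from adding a position is nondecreasing in $I$.

Starting from $I=\varnothing$, estimate every gain within $\gamma/4$. Add a position whose estimate is at least $3\gamma/4$, and repeat until there is none.

An unread position has gain zero. A position followed by at least $m'$ steps has gain at most $Ce^{-cm'}$, since it is irrelevant whenever the later letters erase the state. Only the last $O(\log(1/\gamma))$ steps can therefore be added.

Every gain is thus determined by a joint probability table of $(z_0,x_I,x_i,z_k)$ with $\operatorname{poly}(1/\varepsilon)$ entries. The conditioning events have known probabilities of at least $\varepsilon^{O(1)}$. Each entry is one statistical query, and tolerance $\varepsilon^{O(1)}$ suffices.

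If $I$ contains the last $i<\min(m,k)$ secret positions but not the preceding one, that position has gain at least $s_i\ge\gamma$. So the final $I$ contains the last $\min(m,k)$ positions, and (6) gives $\widehat R(I)\ge1-\varepsilon/2$. Predicting the most likely state in the estimated table gives reward at least $1-\varepsilon$. ∎
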